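# Probe While You Can, Batch When You Must: Gap-Dependent Rates for Bandits with Switching Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** If every change of arm costs one unit, the worst-case regret of a $K$-armed bandit is about $K^{1/3}T^{2/3}$. Far smaller regret is possible when the gaps $\Delta_i$ between the arms stay constant, even if the common level of the losses drifts arbitrarily. Amir, Azov, Koren and Livni (2022) asked for the best rate on such data that is compatible with the worst-case rate. Is $\sum_i\ln T/\Delta_i^2$ attainable? Can $K\ln T/\Delta^2$ be beaten for equal gaps? Must the best arm be unique?

We answer these three questions. The rate $\sum_i \ln T/\Delta_i^2$ is attainable, and it is optimal if the drift may react to the learner. If the drift is oblivious, it can be improved to $\sum_i\ln T/(\Delta_i^2\ln^2(2/\Delta_i))$, which is optimal for equal or polynomially related gaps. A tie for the best arm forces polynomial regret.

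Our strategy carries the FlipFlop principle of De Rooij, Van Erven, Grünwald and Koolen over to bandit feedback, and does not need to know the horizon.

## 1 Introduction

We study multi-armed bandits in which the learner pays for changing arms. We want one strategy that is safe on adversarial data and as cheap as possible on easy data. Here data are easy if the differences between the arms are stable, although the losses themselves need not be. With full information, drift that is common to all arms can be subtracted out. With bandit feedback it is a real obstacle, because comparing two arms requires a switch between them.

### 1.1 Overview

There are $K\ge2$ arms and a switching cost $\lambda\in(0,1]$. (A fixed larger cost changes the regret by a constant factor at most in our bounds.) In round $t$ the environment draws $\ell_t\in[0,1]^K$, while Learner picks an arm $I_t$ and observes only $\ell_{t,I_t}$. The regret is

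$$
\mathrm{Reg}_T=\max_i\,\mathbb E\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,i})+\lambda\,\mathbb E\sum_{t=2}^T\mathbf 1\{I_t\ne I_{t-1}\}.
$$

Consider the law of $\ell_t$ given the past and Learner's coins. In a *reactive* environment it may depend on earlier losses and actions. In the special case of an *oblivious* environment it depends on earlier losses only. An oblivious environment is a mixture of fixed loss sequences, and "worst case" always refers to such sequences.

An environment has *constant gaps*, or is *stochastically constrained* (Wei and Luo, 2018), if there are numbers $\Delta_i\ge0$ with minimum zero such that

$$
\mathbb E[\ell_{t,i}-\ell_{t,j}\mid\text{past}]=\Delta_i-\Delta_j\qquad\text{for all }t,i,j.
$$

The first term of the regret is then $\mathbb E\sum_t\Delta_{I_t}$. If the best arm $i^*$ is unique, we write $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$.

For known $T$ and $\lambda\ge\sqrt{K/T}$, Amir et al. (2022) combine worst-case regret $O((\lambda K)^{1/3}T^{2/3})$ with the bound

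$$
O\Big(\Big(1+\frac{\lambda}{\Delta_{\min}}\Big)\sum_{i\ne i^*}\frac{\ln T}{\Delta_i}\Big)\tag{1}
$$

for constant gaps. Their lower bound, for unit cost, is $\tilde\Omega(\min\{\Delta_{\min}^{-2},K^{1/3}T^{2/3}\})$. This leaves a factor $K$ and all logarithms undetermined. They pose the following problems.

- **Open Question 1.** What is the optimal rate for general $K$? In particular, can $\Delta_{\min}\Delta_i$ in (1) be replaced by $\Delta_i^2$?
- **Open Question 2.** For equal gaps $\Delta$, is regret $o(\lambda K\ln T/\Delta^2)$ possible?
- **Open Question 4.** Is uniqueness of the best arm necessary?

Their definition admits reactive environments, while their lower bound uses an oblivious one. The answers turn out to depend on this distinction, so we treat both cases. We give two versions of one strategy (Theorem 9). Both have worst-case regret $O((\lambda K)^{1/3}T^{2/3}+\sqrt{KT})$ for all $T\ge K$. With constant gaps they guarantee, respectively,

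$$
O\Big(\sum_{i\ne i^*}\frac{(\lambda+\Delta_i)\ln T}{\Delta_i^2}\Big)\quad\text{in reactive environments,}\tag{2}
$$

$$
O\Big(\sum_{i\ne i^*}\frac{(\lambda+\Delta_i)\ln T}{\Delta_i^2\,\ln^2(8+\lambda/\Delta_i)}\Big)\quad\text{in oblivious environments.}\tag{3}
$$

Bound (2) is never worse than (1), and can be better by a factor $\sqrt K$. Section 4 gives lower bounds. For unit cost and equal gaps with $(K/T)^{1/3}T^{\eta}\le\Delta\le1/200$, where $\eta>0$ is fixed and $T$ is large, the results are as follows.

| Drift | Earlier upper bound | Earlier lower bound | This paper |
|---|---|---|---|
| reactive | $O(K\ln T/\Delta^2)$ | $\tilde\Omega(1/\Delta^2)$ | $\Theta(K\ln T/\Delta^2)$ |
| oblivious | $O(K\ln T/\Delta^2)$ | $\tilde\Omega(1/\Delta^2)$ | $\Theta\big(K\ln T/(\Delta^2\ln^2(1/\Delta))\big)$ |

Theorem 12 shows that uniqueness cannot be dropped.

Our starting point is the FlipFlop algorithm of De Rooij et al. (2014). With full information, the regret of following the leader equals an observable quantity, the cumulative mixability gap, which grows only when the leader changes. One can therefore follow the leader until this quantity exhausts a budget, spend a comparable budget on a safe strategy, and try again.

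With bandit feedback this quantity is hidden. We apply the principle to unbiased estimates instead, obtained by occasionally *probing* the leader's rivals. A rival that is far behind needs few probes, because even a large importance-weighted estimate cannot make it overtake the leader.

### 1.2 Related Work

Batching gives regret of order $T^{2/3}$ (Arora et al., 2012). Dekel et al. (2014) matched this up to logarithms with a multiscale random walk. Gan (2026) showed that for unit cost and $T\ge K$ the minimax regret is $\Theta(K^{1/3}(T/\ln(2+T/K))^{2/3})$. That work gives extra weight to observations near a switch and refines the multiscale construction. Our long probe and our Lemma 10 are versions of these two ideas. Our contribution is their gap-dependent use, with self-contained proofs.

The best-of-both-worlds problem with switching costs is due to Rouyer et al. (2021). Amir et al. (2022) run Tsallis-INF until a switching budget is spent and batch from then on. For an unknown horizon they lose a further factor $\ln T$. Banerjee et al. (2024) study a single switch away from Follow-the-Leader under full information.

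We also use successive elimination (Even-Dar et al., 2006). Sampling eliminated arms at a decaying rate goes back to Bubeck and Slivkins (2012). Auer and Chiang (2016) exploited the negative regret accumulated against such arms to obtain a single logarithm.

### 1.3 Outline

Section 2 constructs the probes. Section 3 builds the strategy and proves the upper bounds. Section 4 contains the lower bounds, and Section 5 discusses what remains open. Throughout, $\lesssim$ and $\gtrsim$ hide universal constants.

## 2 Probes

A *block* consists of $n$ consecutive rounds, a *leader* $a$, and a set $\mathcal P$ of other arms. Each $i\in\mathcal P$ has an integer *width* $B_i\ge1$, and $\sum_{i\in\mathcal P}3B_i\le n$.

Identify the rounds of the block with the cycle $\mathbb Z_n$. Reserve disjoint arcs of $2B_i+1$ positions, and rotate all of them by one uniformly random amount. The centre $s$ of each arc is then uniform on $\mathbb Z_n$. Learner plays $a$ except where a probe says otherwise.

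**Short probe** ($B_i=1$). In round $s$, draw a fair sign $\sigma$ and play $i$ if $\sigma=+1$. Put $Z_i=\sigma(2\ell_{s,I_s}-1)$ and $\beta_i=1/2$.

**Long probe** ($B_i=B$). Play $i$ in positions $s+1,\dots,s+B$. Put $\beta_i=B$ and

$$
Z_i=\frac1{h_B}\sum_{m=1}^B\frac{\ell_{s+m,i}-\ell_{s-m,a}}m,\qquad h_B=\sum_{m=1}^B\frac1m .
$$

In both cases $Z_i\in[-1,1]$ is known at the end of the block. A strategy will use only one kind of probe. We call an environment *admissible* if it has constant gaps and, in case long probes are used, is oblivious.

**Lemma 1.** *Condition on the past and on $\mathcal P$. For a fixed loss sequence, let $d_i$ be the block average of $\ell_{t,i}-\ell_{t,a}$. For an admissible environment, let $d_i=\Delta_i-\Delta_a$. In both cases*

$$
\mathbb EZ_i=d_i,\qquad \mathbb E\sum_{t\in\text{block}}(\ell_{t,I_t}-\ell_{t,a})=\sum_{i\in\mathcal P}\beta_id_i .
$$

*In an admissible environment, a long probe of width $B$ has $\operatorname{Var}Z_i\le36/h_B^2$.*

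**Proof.** In a short probe the sign is independent of $\ell_s$. Averaging over it turns $Z_i$ into $\ell_{s,i}-\ell_{s,a}$, and the excess loss into half of that. This difference has mean $d_i$, by uniformity of $s$ or by constancy of the gaps.

In a long probe the rotation is independent of the losses, and every position $s\pm m$ is uniform. This gives both identities.

For the variance, write $x_t=\ell_{t,a}-\frac12$ and $\xi_t=\ell_{t,i}-\ell_{t,a}-d_i$. Then

$$
h_B(Z_i-d_i)=\sum_{m=1}^B\frac{x_{s+m}-x_{s-m}}m+\sum_{m=1}^B\frac{\xi_{s+m}}m .
$$

The $\xi_t$ are martingale differences of variance at most one. So the second sum has mean square at most $\pi^2/6$.

The first sum is a cyclic convolution of $x$, whose Fourier multipliers have modulus $2|\sum_{m\le B}\sin(m\theta)/m|$. The sine sum is classically bounded by $1+\pi$. Indeed, for $0<\theta\le\pi$ the terms with $m\le1/\theta$ contribute at most $1$, and by Abel summation the others contribute at most $\theta/\sin(\theta/2)\le\pi$. Since $|x_t|\le\frac12$, Parseval's identity shows that for every $x$ the first sum has root mean square at most $1+\pi$ over $s$. Finally, $1+\pi+\pi/\sqrt6\le6$. ∎

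Thus a long probe cancels most of the drift, although the two arms are never observed together. It uses at most four switches and is as accurate as about $\ln^2B$ short probes.

## 3 FlipFlop with Probes

We first define and analyse the flip regime, in which Learner follows a leader. We then alternate it with a safe flop regime.

### 3.1 Following the Leader on a Budget

The flip regime has a budget $R>0$ and a time limit $H\ge K$. Let $\varepsilon_r=2^{-r}$ for $r\ge1$. Put

$$
L(x)=1,\ \ B_r=1\quad\text{(short probes)},\qquad L(x)=\ln(8+\lambda/x),\ \ B_r=\lceil\lambda/\varepsilon_r\rceil\quad\text{(long probes)},
$$

and in both cases

$$
\kappa(x)=\frac{\lambda+x}{x^2L(x)^2},\qquad \rho_r=\frac{6000}{\varepsilon_rL(\varepsilon_r)^2},\qquad m_r=\Big\lceil\frac{2\rho_r\ln H}{\varepsilon_r}\Big\rceil .
$$

The following elementary facts are checked in Appendix A.

**Lemma 2.**

1. *$xL(x)^4$ and $x^2\kappa(x)$ are nondecreasing, and $x\kappa(x)$ is nonincreasing.*
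2. *$\rho_r\ge1200$, and $\kappa(x)\ge1/5$ for $x\le1$.*
3. *$B_r\varepsilon_r\le\lambda+\varepsilon_r$, $\ B_r\rho_r\lesssim\kappa(\varepsilon_r)$, and $m_r(\lambda+\varepsilon_r)\lesssim\kappa(\varepsilon_r)\ln H$.*
4. *$\sum_{r:\,14\varepsilon_r\ge z}\kappa(\varepsilon_r)\lesssim\kappa(z)$ for $0<z\le1$.*
5. *In an admissible environment, a probe of width $B_r$ with $|d_i|\le14\varepsilon_r$ has $\mathbb EZ_i^2\le\rho_r\varepsilon_r/8$.*

**Definition 3 (Flip regime).** Every arm is the leader, a *contender*, or *retired*. Initially arm 1 leads and all other arms are contenders. Each arm has an *account* $D_i=R$, and the *fee* is $F=0$.

Play proceeds in phases $r=1,2,\dots$, made of blocks of length $n=12B_r$. Let $k$ be the current number of contenders. The *level* $r(i)$ of a contender is the current phase. A retired arm keeps the level of the phase at whose end it retired. Each block consists of four steps.

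1. **Check.** Stop with an *alarm* unless all of the following hold:
   - (a) $D_i\ge nk$ for every contender;
   - (b) $D_i\ge n\rho_{r(i)}$ for every retired arm, and $\sum_{i\text{ retired}}B_{r(i)}\rho_{r(i)}/D_i\le1/6$;
   - (c) $\max\{F,0\}+2n\le R$.
2. **Select.** If $k\ge1$, select one contender uniformly, so that $p_i=1/k$. Select each retired arm with probability $p_i=n\rho_{r(i)}/D_i$, jointly as described below.
3. **Play.** Probe each selected arm $i$ with width $B_{r(i)}$. For each of them, add $nZ_i/p_i$ to $D_i$ and add $5\lambda+\beta_iZ_i$ to $F$.
4. **End of phase.** If $k\ge1$, the phase ends after $km_r$ blocks. For a contender, let $\bar Z_i$ be the sum of its values $Z_i$ in this phase, divided by $m_r$. For the leader put $\bar Z_a=0$. An unretired arm minimising $\bar Z$ becomes the leader. Unretired arms that exceed the minimum by more than $5\varepsilon_r$ retire, and their accounts are reset to $R$. The remaining ones are contenders. If $k=0$, the phase does not end.

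Without an alarm, the regime stops after $H$ rounds, if necessary in the middle of a block.

Retired arms are selected by systematic sampling (Madow, 1949). Sort them by decreasing width and give them consecutive half-open intervals of lengths $p_i\le1$, starting from $0$. Draw $u$ uniformly from $[0,1)$, and select the arms whose intervals meet $u+\mathbb Z$. The marginal probabilities are then $p_i$.

Let $f(x)$ be the width of the arm whose interval contains $x$, and zero if there is none. As $f$ is nonincreasing, (b) bounds the total selected width by

$$
\sum_{j\ge0}f(u+j)\le B_r+\int_0^\infty f\le B_r+n/6 .
$$

With the contender, the total is at most $2B_r+n/6=n/3$. Hence the probes fit into the block.

The accounts and the fee are observable, and they control the regret on any data.

**Lemma 4.** *On a fixed sequence or in an admissible environment, and for every $t$, the regret of the flip regime truncated after $t$ rounds is at most $5R$. This includes a switch into its first round.*

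**Proof.** If no block starts, there is nothing to prove. Otherwise $\lambda\le R$ by (c).

Accounts never become negative. For a contender this follows from (a). The account of a retired arm is multiplied by $1+Z_i/\rho_{r(i)}>0$ at each probe. An account is set to $R$ at most twice, so the sum $X_i$ of its increments $nZ_i/p_i$ satisfies $X_i\ge-2R$. A block raises $F$ by at most $\sum_{i\in\mathcal P}6B_{r(i)}\le2n$, so (c) gives $F\le R$ throughout.

Consider the blocks that are completed by time $\min\{t,H\}$. Whether a block is among them is known at its start, so we may sum Lemma 1 over them. This shows that the leaders' expected excess loss over arm $i$ is $-\mathbb EX_i\le2R$.

Each probe causes at most four switches. A change of leader can be charged as a fifth switch to a probe in the preceding block. By Lemma 1 again, Learner's expected excess loss over the leaders, plus her switching cost, is at most $\mathbb EF+\lambda\le2R$.

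An unfinished block adds at most $(1+\lambda)n\le R$. ∎

### 3.2 The Flip Regime on Easy Data

Fix an admissible environment with a unique best arm, and put

$$
G=\sum_{i\ne i^*}\kappa(\Delta_i),\qquad \kappa_i=\kappa(\max\{\Delta_i,\Delta_{\min}\}).
$$

Then $\sum_i\kappa_i\le2G$ and $K\lesssim G$. For the analysis we let the last block run to its end. This can only increase the regret and does not affect the alarm.

A *state* is the situation just before step 1. Call it *good* if, for every phase $r$ so far and every contender $i$ of that phase, all partial sums over the blocks of the phase satisfy

$$
\Big|\sum\big(Z_i\mathbf 1\{i\text{ selected}\}-d_i/k\big)\Big|\le m_r\varepsilon_r .\tag{4}
$$

A block is good if it starts from a good state.

**Lemma 5.** *With probability at least $1-1/H$ all states are good. In a good state of phase $r$:*

- *$i^*$ is not retired, and every unretired arm has $\Delta_i\le14\varepsilon_r$;*
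- *every retired arm has $\Delta_i\le14\varepsilon_{r(i)}$ and $\varepsilon_{r(i)}\le d_i\le14\varepsilon_{r(i)}$.*

**Proof.** The two claims hold in phase 1. If phase $r$ ends in a good state, then $|\bar Z_i-(\Delta_i-\Delta_a)|\le\varepsilon_r$ for all arms that were unretired during it. Consequently $i^*$ does not retire, and the new leader has gap at most $2\varepsilon_r$. All survivors have gap at most $7\varepsilon_r=14\varepsilon_{r+1}$, and every retiring arm has gap above $3\varepsilon_r$. All later leaders in good states also have gap at most $2\varepsilon_r$. The claims follow by induction.

Freedman's (1975) inequality states that a martingale $M$ with increments bounded by $b$ and predictable variation at most $V$ satisfies

$$
\mathbb P(\max|M|\ge x)\le2\exp\big(-x^2/(2V+2bx/3)\big).
$$

If a phase starts in a good state, the sums in (4) form such a martingale. By Lemma 2(5) we can take $b=2$ and $V=m_r\rho_r\varepsilon_r/8$. So (4) fails with probability at most $2e^{-2m_r\varepsilon_r/\rho_r}\le2H^{-4}$. A union bound over at most $H$ arms and $H$ phases completes the proof. ∎

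In a good state with $k\ge1$, some suboptimal arm is unretired. Hence every probe of arm $i$ in a good block has a level $r$ with $14\varepsilon_r\ge\max\{\Delta_i,\Delta_{\min}\}$. By Lemma 2(4), the sum of $\kappa(\varepsilon_r)$ over these levels is $\lesssim\kappa_i$. Write $k_r$ and $n_r$ for the values of $k$ and $n$ in phase $r$. Summing over the phases that start in a good state, we get

$$
\sum_r k_rm_rn_r\varepsilon_r\lesssim\sum_rk_r\,\kappa(\varepsilon_r)\ln H\lesssim G\ln H .\tag{5}
$$

**Lemma 6.** *The regret of the flip regime is $\lesssim G\ln H$. Moreover, for each arm $i$,*

$$
\mathbb E\sum_{\text{probes of }i\text{ in good blocks}}(\lambda+\varepsilon_{r(i)})\lesssim\kappa_i\ln H .\tag{6}
$$

**Proof.** We may assume that a block starts, so $R\ge1$. A contender is probed at most $m_r$ times in phase $r$ in expectation. By Lemma 2(3,4), these probes satisfy (6).

Now condition on a good state in which $i$ has just retired, and write $\varepsilon,\rho$ for the parameters of its level. Each later probe multiplies $D_i$ by $1+x$, where $x=Z_i/\rho$ and $|x|\le1/1200$. In a good block, $\mathbb Ex\ge\varepsilon/\rho$ and $\mathbb Ex^2\le\varepsilon/(8\rho)$. On this range $\ln(1+x)\ge x-x^2$ and $(1+x)^{-3}\le1-3x+7x^2$. Therefore

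$$
\mathbb E\ln(1+x)\ge\frac{\varepsilon}{2\rho},\qquad \mathbb E(1+x)^{-3}\le1 .\tag{7}
$$

Let $N$ count these probes in good blocks, and let $D$ be the account after the last good block. The expected increment of the account in a block is $nd_i\le n$. The blocks have total length at most $H+R$, so $\mathbb ED\le2R+H$. By (7) and Jensen's inequality,

$$
\frac{\varepsilon}{2\rho}\,\mathbb EN\le\mathbb E\ln\frac DR\le\ln(2+H).
$$

Since $(\lambda+\varepsilon)\rho/\varepsilon=6000\,\kappa(\varepsilon)\lesssim\kappa_i$, this proves (6).

Apart from switches, a good block has expected regret $n\Delta_a+\mathbb E\sum_{i\in\mathcal P}\beta_id_i$. If $k=0$ then $\Delta_a=0$, and otherwise $\Delta_a\le14\varepsilon_r$. So (5) bounds the sum of the first terms. A probe contributes at most

$$
5\lambda+\beta_i|d_i|\le19(\lambda+\varepsilon_{r(i)})\tag{8}
$$

including its switches, so (6) bounds the rest. The initial switch costs at most $1$. Blocks that are not good cost at most $2H$ in total, and occur with probability at most $1/H$. ∎

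It remains to show that false alarms are rare enough to pay for the flop regime.

**Lemma 7.** *There is a universal constant $c_1$ such that $\mathbb P(\text{alarm})\le1/H+c_1G\ln H/R$.*

**Proof.** We may assume that $R$ exceeds a large constant times $G\ln H$, since otherwise the claim is trivial. By Lemma 5 it suffices to consider good states. In these, $\varepsilon_r\ge\Delta_{\min}/28$, also in the final phase. Hence $\kappa(\varepsilon_r)\lesssim G$. Lemma 2(2,3,4) then gives $n\lesssim G$ and $nk\lesssim G$.

*Condition (a).* By (4), a contender's account falls by at most $15k_rm_rn_r\varepsilon_r$ during phase $r$. By (5) it stays above $R/2\ge nk$. So (a) holds.

*Condition (b).* Put $\Psi=\sum_i\kappa_i\tilde D_i^{-3}$, where $\tilde D_i=D_i$ for retired arms and $\tilde D_i=R$ for the others. Stop this process at the first state that is not good. By (7) it is a nonnegative supermartingale, and it starts at no more than $2G/R^3$. For any fixed $c>0$, the maximal inequality gives

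$$
\mathbb P(\sup\Psi\ge c/G^2)\le\frac2c\,(G/R)^3\le\frac{2}{c}\cdot\frac GR .
$$

We show that $\Psi<c/G^2$ implies (b) if the universal constant $c$ is small enough. For a retired arm $i$, let $x=\varepsilon_r\le y=\varepsilon_{r(i)}$. By Lemma 2(1,3),

$$
(n\rho_{r(i)})^3\lesssim\frac{(\lambda+x)^3}{x^3y^3L(y)^6}
=\kappa(x)^2\kappa(y)\,\frac{(\lambda+x)\,xL(x)^4}{(\lambda+y)\,yL(y)^4}\lesssim G^2\kappa_i .
$$

On the other hand $D_i^3>G^2\kappa_i/c$, which gives the first part of (b). The second part follows from Hölder's inequality:

$$
\sum_{i\text{ retired}}\frac{B_{r(i)}\rho_{r(i)}}{D_i}\lesssim\sum_i\frac{\kappa_i}{\tilde D_i}\le(2G)^{2/3}\Psi^{1/3}\le(4c)^{1/3}.
$$

*Condition (c).* As $n\lesssim G$, this can fail only if $F>R/2$. Over the good blocks, write

$$
F=\sum_{\text{probes}}(5\lambda+\beta_id_i)+\sum_iM_i,\qquad M_i=\sum_{\text{probes of }i}\beta_i(Z_i-d_i).
$$

By (6) and (8), the expected maximum of the first sum is $\lesssim G\ln H$. Each $M_i$ is a martingale. A probe of level $r$ adds variance at most $B_r^2\rho_r\varepsilon_r/8\lesssim(\lambda+\varepsilon_r)\kappa_i$. Doob's inequality and (6) give $\mathbb E\max|M_i|\lesssim\kappa_i\sqrt{\ln H}$. Thus $\mathbb E\max F\lesssim G\ln H$, and Markov's inequality finishes the proof. ∎

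### 3.3 Alternating the Regimes

Call a nondecreasing function $U$ on $[K,\infty)$ a *safe bound* if it has two properties.

- $U(K)\ge K$ and $U(2t)\ge\frac54U(t)$.
- For every integer $\tau\ge K$, some strategy has regret at most $U(\tau)$ at all times $t\le\tau$, on all fixed sequences and in all admissible environments.

Plain batching is not suitable for reactive environments, which can hide the gaps between switches. A small modification, given in Appendix B, repairs this.

**Lemma 8.** *$U(t)=11\big((\lambda K)^{1/3}t^{2/3}+\sqrt{Kt}\big)$ is a safe bound for both kinds of probe.*

The complete strategy plays arm 1 for $K$ rounds and then proceeds in epochs. An epoch that starts after $\tau$ rounds has two parts.

- **Flip.** Run Definition 3 afresh with $R=U(\tau)$ and $H=\tau^2$.
- **Flop.** If there was an alarm, run the safe strategy afresh for $\tau$ rounds.

**Theorem 9 (Main Theorem).** *Let $U$ be a safe bound. For all $T\ge K$, on every fixed sequence and in every admissible environment,*

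$$
\mathrm{Reg}_T\le36\,U(T).
$$

*In every admissible environment with a unique best arm, also*

$$
\mathrm{Reg}_T\lesssim\sum_{i\ne i^*}\frac{(\lambda+\Delta_i)\ln T}{\Delta_i^2\,L(\Delta_i)^2}.
$$

**Proof.** Let $\tau_1<\tau_2<\cdots$ be the starting times of epochs that are below $T$. By Lemma 4, the conditional regret of epoch $j$, truncated at time $T$, is at most

$$
5U(\tau_j)+\lambda+U(\tau_j)\le7U(\tau_j).
$$

Since $\tau_{j+1}\ge2\tau_j$, any sum of values $U(\tau_j)$ is at most five times its largest term. The first $K$ rounds cost at most $K\le U(T)$. This proves the first bound.

With constant gaps the regret is nondecreasing, so we may let the last epoch finish. The first $K$ rounds cost $\lesssim G$. Call epoch $j$ *early* if $U(\tau_j)\le8c_1G\ln T$, and *late* otherwise. By the previous paragraph, the early epochs together cost $\lesssim G\ln T$.

A flop costs at most $2\min\{\tau_j,U(\tau_j)\}$. Lemmas 6 and 7 therefore bound the conditional regret of epoch $j$ by a constant times $G\ln\tau_j$. A late epoch has no alarm with conditional probability at least $1/2$, and in that case the next epoch starts after time $\tau_j^2$. Hence

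$$
\mathbb E\sum_{j\text{ late}}\ln\tau_j\le2\,\mathbb E\sum_{j\text{ without alarm}}\ln\tau_j\le4\ln T,
$$

because the terms of the middle sum at least double. ∎

Short probes give (2) and long probes give (3).

With long probes, the safe strategy only has to handle fixed sequences. A bound at time $\tau$ then implies the same bound at earlier times, by padding with zero losses. For $\lambda=1$ we may therefore use the strategy of Gan (2026), with $U(t)$ a constant times $K^{1/3}(t/\ln(8+t/K))^{2/3}$. So (3) is compatible with the minimax rate, including its logarithmic factor.

## 4 Lower Bounds

Fix a horizon $T\ge2$ and gaps $\Delta_j\in[0,1/2]$ with minimum zero.

### 4.1 Oblivious Drift

Let $B=2^J$ with $J\ge0$. A *dyadic interval* is a set of rounds $((q-1)2^j,q2^j]$ with $q\ge1$ and $0\le j\le J$. Give each such interval $Q$ an independent standard normal variable $\zeta_Q$, and set

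$$
W_t=\frac1{\sqrt{J+1}}\sum_{Q\ni t}\zeta_Q,\qquad \varphi(w)=\min\Big\{\frac12,\max\Big\{0,\frac14+\frac w{16}\Big\}\Big\}.
$$

Under $\mathbb P$ and given $W$, the losses $\ell_{t,j}$ are independent Bernoulli variables with means $\varphi(W_t)+\Delta_j$. For each value of $W$, this is an oblivious environment with constant gaps.

**Lemma 10.** *Suppose a strategy has $\mathrm{Reg}_T\le R$ on every fixed sequence. Let $E=(t_0,t_1]\subseteq(0,T]$ have length $n$ and endpoints divisible by $B$. Let $N$ count the plays of arm $i$ in $E$, and let $S$ count the switches to or from $i$ between rounds of $E$. If $0<\gamma\le1/16$, $\ R+\Delta_it_1\le\gamma n/5$ and $\mathbb EN\le n/2$, then*

$$
\mathbb E\big[S+N/B\big]\ge\frac1{1024\,\gamma^2(J+1)^2}.
$$

**Proof.** Define $\mathbb P'$ like $\mathbb P$, with two changes. During $E$, arm $i$ has mean $\varphi(W_t-16\gamma)+\Delta_i$. After $t_1$, all losses are zero. This environment is oblivious, so its regret is at most $R$.

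The first change never raises the mean of arm $i$. It lowers it by exactly $\gamma$ when $|W_t|\le3$, which has probability above $0.99$. Comparison with arm $i$ gives

$$
R\ge-\Delta_it_1+\gamma\,(0.99\,n-\mathbb E'N).
$$

Thus $\mathbb E'N\ge3n/4$. The two laws of $(I_1,\dots,I_{t_1})$ are therefore at total variation distance at least $1/4$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $1/8$.

For an upper bound on the divergence, let $a_t=\mathbf 1\{t\in E,\ I_t=i\}$. Add to the transcript the variable $O_t$, equal to $W_t$ under $\mathbb P$ and to $W_t-16\gamma a_t$ under $\mathbb P'$. Under both laws the observed loss is Bernoulli with mean $\varphi(O_t)+\Delta_{I_t}$. So only the $O_t$ contribute to the divergence.

Given its past, $W_t$ is normal with a linear mean $\Lambda_t(W_{<t})$ and a fixed variance $\sigma_t^2$. The two conditional means of $O_t$ thus differ by $16\gamma(a_t-\Lambda_t(a_{<t}))$. Let $\Sigma$ be the covariance matrix of $(W_t)_{t\le t_1}$. The chain rule and the sequential factorisation of the normal density give

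$$
\frac18\le128\gamma^2\,\mathbb E\sum_{t\le t_1}\frac{(a_t-\Lambda_t(a_{<t}))^2}{\sigma_t^2}=128\gamma^2\,\mathbb E\big[a^\top\Sigma^{-1}a\big].\tag{9}
$$

Partition the support of $a$ into maximal dyadic intervals. At most $N/B$ of them have length $B$. Each shorter one has its own parent interval, which lies in $E$ and contains a switch counted by $S$. A switch lies in at most $J$ parents, so there are at most $JS+N/B$ pieces.

Write $W=M\zeta$, so that $\Sigma=MM^\top$. Then $a=Mv$, where $v$ equals $\sqrt{J+1}$ on the pieces and zero elsewhere. As $M^\top\Sigma^{-1}M$ is an orthogonal projection,

$$
a^\top\Sigma^{-1}a\le\|v\|^2\le(J+1)^2(S+N/B).
$$

Substitution in (9) proves the lemma. ∎

A safe strategy must pay this price for every arm, each time the number of rounds doubles.

**Theorem 11.** *Suppose a strategy has $\mathrm{Reg}_T\le R$ on every fixed sequence, where $R\ge\sqrt T$. For every $\delta\ge64R/T$ there is an oblivious environment with gaps $(\Delta_j)$ and independent Bernoulli losses in which*

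$$
\mathrm{Reg}_T\gtrsim\frac1{\ln^2(8+\lambda/\delta)}\sum_{i:\ \delta\le\Delta_i\le1/200}\frac{\lambda+\Delta_i}{\Delta_i^2}\,\ln\frac{\Delta_iT}R .
$$

**Proof.** Let $B=2^J$ be the least power of two with $B\ge\max\{1,\lambda/\delta\}$. Then $J+1\lesssim\ln(8+\lambda/\delta)$ and $B\le\max\{1,2/\delta\}\le R$.

Fix an arm $i$ in the sum. Consider the intervals $E=(n,2n]$, where $n$ is a power of two with $2R/\Delta_i\le n\le T/2$. They are disjoint, their endpoints are divisible by $B$, and there are at least $\frac12\log_2(\Delta_iT/R)$ of them.

The regret under $\mathbb P$ is at most $R$, so $\mathbb EN\le R/\Delta_i\le n/2$. Also $R+2n\Delta_i\le2.5\,n\Delta_i$. Hence Lemma 10 applies with $\gamma=12.5\,\Delta_i$. Using $S\le2N$ and $\lambda/B\le\Delta_i$, we obtain

$$
\mathbb E\Big[\Delta_iN+\frac\lambda2S\Big]\ge\frac{\lambda+\Delta_i}4\,\mathbb E\big[S+N/B\big]\gtrsim\frac{\lambda+\Delta_i}{\Delta_i^2(J+1)^2}.
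$$

Every switch involves two arms, so the sum of the left side over arms and intervals is at most the regret under $\mathbb P$. Some value of $W$ yields at least this average. ∎

**Theorem 12 (Ties).** *Suppose $k+1\ge2$ arms have gap zero, and a strategy has $\mathrm{Reg}_T\le R\le T/160$ on every fixed sequence. Then, for a universal $c>0$ and some oblivious environment with these gaps,*

$$
\mathrm{Reg}_T\ge\frac{\lambda k}2\Big(\frac{c\,T^2}{R^2\ln^2T}-1\Big).
$$

**Proof.** Let $n=B$ be the largest power of two not exceeding $T$. Take $E=(0,n]$ and $\gamma=5R/n\le1/16$. At most one arm has $\mathbb EN>n/2$, so Lemma 10 applies to $k$ of the tied arms. Use $N/B\le1$, add up their switches, and fix $W$ as before. ∎

For unit cost and $R=O(K^{1/3}T^{2/3})$, a single tie thus forces regret $\Omega((T/K)^{2/3}/\ln^2T)$ for large $T$.

### 4.2 Reactive Drift

A reactive environment can confine all information about a gap to the first round after a switch. Long probes are then of no use.

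**Theorem 13.** *Suppose a strategy has $\mathrm{Reg}_T\le R$ in every reactive environment with constant gaps. Then on i.i.d. Bernoulli losses with means $\frac14+\Delta_j$,*

$$
\mathrm{Reg}_T\gtrsim\sum_{i:\ 64R/T\le\Delta_i\le1/200}\frac{\lambda+\Delta_i}{\Delta_i^2}\,\ln\frac{\Delta_iT}R .
$$

**Proof.** Write $\mathbb P$ for the i.i.d. law and fix an arm $i$ in the sum. Put $a_t=\mathbf 1\{I_t=i\}$, $a_0=0$, $N=\sum_ta_t$ and $S'=\sum_t|a_t-a_{t-1}|$. Under $\mathbb P'$, let $\ell_{t,j}$ be Bernoulli with mean

$$
\tfrac14+\Delta_j+2\Delta_i\big(a_{t-1}-\mathbf 1\{j=i\}\big).
$$

This environment has constant gaps, and arm $i$ is best by at least $\Delta_i$. The observed loss has the same law as under $\mathbb P$ unless $a_t\ne a_{t-1}$. All means lie in $[0.24,0.76]$, so the divergence between the transcripts satisfies $\mathrm{KL}\le24\Delta_i^2\,\mathbb ES'$.

By the regret guarantee, both $\mathbb P(N\ge T/2)$ and $\mathbb P'(N<T/2)$ are at most $2R/(\Delta_iT)$. By the Bretagnolle–Huber inequality, their sum is at least $\frac12e^{-\mathrm{KL}}$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Therefore

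$$
\mathbb ES'\ge\frac{\ln(\Delta_iT/(8R))}{24\Delta_i^2}\ge\frac{\ln(\Delta_iT/R)}{48\Delta_i^2}\ge2 .
$$

Arm $i$ is played at least $S'/2$ times and takes part in at least $S'-1$ switches. Summing over $i$ gives the result. ∎

**Corollary 14.** *Fix $\eta>0$. Let $T\ge K$ and $R\ge36\,U(T)$, with $U$ from Lemma 8. Suppose $64RT^{\eta-1}\le\Delta_i\le1/200$ for all $i\ne i^*$. The following hold up to factors that depend only on $\eta$.*

1. *Consider strategies with regret at most $R$ on fixed sequences and in reactive environments with constant gaps. Their best possible guarantee for reactive environments with gaps $(\Delta_i)$ is (2).*
2. *Consider strategies with regret at most $R$ on fixed sequences. Their best possible guarantee for oblivious environments with gaps $(\Delta_i)$ is (3), provided the numbers $\ln(8+\lambda/\Delta_i)$ are within a factor two of each other. For arbitrary gaps, (3) is optimal within a factor $O(\ln\ln(8+\lambda/\Delta_{\min}))$.*

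**Proof.** Theorem 9 gives the upper bounds. Since $\ln(\Delta_iT/R)\ge\eta\ln T$, Theorem 13 gives the first lower bound, and Theorem 11 with $\delta=\Delta_{\min}$ gives the second.

For arbitrary gaps, group the arms by $\lfloor\log_2\ln(8+\lambda/\Delta_i)\rfloor$. Take the group that contributes most to (3), and apply Theorem 11 with $\delta$ equal to its smallest gap. This loses a factor of the order of the number of groups. ∎

## 5 Discussion and Conclusion

We have answered Open Questions 1, 2 and 4 of Amir et al. (2022). The product $\Delta_{\min}\Delta_i$ can be replaced by $\Delta_i^2$, even for an unknown horizon. For equal gaps in the range of Corollary 14, oblivious drift permits a further saving of exactly the order $\ln^2(8+\lambda/\Delta)$, while reactive drift permits none. Ties rule out logarithmic regret. Their Open Question 3 concerns i.i.d. losses without drift, and we have not addressed it. We have also made no attempt to optimise constants.

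### 5.1 Remaining Question: Gaps on Very Different Scales

For oblivious drift, the doubly logarithmic factor in Corollary 14 appears only when the numbers $\ln(8+\lambda/\Delta_i)$ themselves span many scales. Arms on different scales are then hidden by drift at different frequencies, and a bounded sequence has limited energy to divide among these. We therefore suspect that Theorem 11, maximised over $\delta$, is the sharp bound. We have not proved this. A natural approach is to tune $\rho$ by the observed variance of the probes, much as AdaHedge tunes its learning rate by the observed mixability gap.

### 5.2 The Wider View

Lemma 4 uses only that the probes are bounded and unbiased and that their cost can be estimated. Their variance enters only in the analysis of easy data. This separation is inherited from FlipFlop. It lets one design the estimator entirely for the favourable case, while an observed budget protects against the worst case. It may also be useful in other problems where observations have a price and can be averaged in more than one way.

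## Appendix A. Proof of Lemma 2

*Item 1.* This is immediate for $L=1$. Otherwise put $y=\lambda/x$.

The function $\ln^4(8+y)/y$ is nonincreasing if $4y/(8+y)\le\ln(8+y)$. With $z=8+y$ this reads $\ln z+32/z\ge4$, and the left side has minimum $\ln32+1>4$. So $xL(x)^4$ is nondecreasing.

The function $x^2\kappa(x)=(\lambda+x)/L(x)^2$ is clearly nondecreasing. Finally, $x\kappa(x)=(1+y)/\ln^2(8+y)$ increases in $y$, because $\ln(8+y)>2$.

*Item 2.* By item 1, $xL(x)^2=\sqrt{x\cdot xL(x)^4}$ is nondecreasing. For $x\le1$ we get $xL(x)^2\le\ln^29\le5$, and hence $\rho_r\ge1200$. Also $\kappa(x)\ge\kappa(1)\ge1/5$.

*Item 3.* Use $B_r\le1+\lambda/\varepsilon_r$ and $(\lambda+\varepsilon_r)\rho_r/\varepsilon_r=6000\,\kappa(\varepsilon_r)$.

*Item 4.* Put $w=z/14$. For $\varepsilon_r\ge w$, item 1 gives $\kappa(\varepsilon_r)\le w\kappa(w)/\varepsilon_r$. The sum is thus at most $2\kappa(w)\le392\,\kappa(z)$.

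*Item 5.* For long probes, $h_{B_r}\ge\ln(1+B_r)\ge\frac14\ln(8+B_r)\ge L(\varepsilon_r)/4$. By Lemma 1, $\operatorname{Var}Z_i\le576/L(\varepsilon_r)^2$, and this holds trivially for short probes too. Moreover $d_i^2\le|d_i|\le14\varepsilon_r\le70/L(\varepsilon_r)^2$. The two terms add up to less than $750/L(\varepsilon_r)^2=\rho_r\varepsilon_r/8$. ∎

## Appendix B. Proof of Lemma 8

Without switching costs, Tsallis-INF has expected regret at most $4\sqrt{KM}+1$ against each fixed arm after any number $M$ of rounds. This also holds against adaptive adversaries (Zimmert and Seldin, 2021, Theorem 1).

Use batches of length $n=\lceil(\lambda^2\tau/K)^{1/3}\rceil$. In each batch, let $p$ be the current distribution of Tsallis-INF. Draw an arm from $p$ and play it throughout the batch, except in one uniformly random round. In that round, play a fresh draw from $p$. Report only this draw and its loss to Tsallis-INF.

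The fresh draw is conditionally independent of the loss vector of its round, so the reported rounds form a valid bandit game. The expected excess loss of a batch over any arm is $n$ times that of its reported round. For a fixed sequence this holds because the round is uniform. For constant gaps it holds because every action in the batch has law $p$.

There are at most three switches per batch, and an unfinished batch has excess loss at most $n$. The regret at any time $t\le\tau$ is therefore at most

$$
4\sqrt{K\tau n}+2n+3\lambda(\tau/n+1)\le11\big((\lambda K)^{1/3}\tau^{2/3}+\sqrt{K\tau}\big).
$$

Finally, $U(K)\ge K$ and $U(2t)\ge\sqrt2\,U(t)$. ∎

## References

- I. Amir, G. Azov, T. Koren and R. Livni. Better best of both worlds bounds for bandits with switching costs. *NeurIPS*, 2022. arXiv:2206.03098.
- R. Arora, O. Dekel and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*, 2012.
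- P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. *COLT*, 2016.
- S. Banerjee, A. Bhatt and C. L. Yu. The SMART approach to instance-optimal online learning. *COLT*, 2024.
- S. Bubeck and A. Slivkins. The best of both worlds: stochastic and adversarial bandits. *COLT*, 2012.
- O. Dekel, J. Ding, T. Koren and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.
- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.
- D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3, 1975.
- C. Gan. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438, 2026.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- W. G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 20, 1949.
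- S. de Rooij, T. van Erven, P. D. Grünwald and W. M. Koolen. Follow the leader if you can, hedge if you must. *JMLR*, 15, 2014. arXiv:1301.0534.
- C. Rouyer, Y. Seldin and N. Cesa-Bianchi. An algorithm for stochastic and adversarial bandits with switching costs. *ICML*, 2021.
- C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. *COLT*, 2018.
- J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR*, 22, 2021.
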